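# Sharp orders of delay tolerance for a parallel splitting augmented Lagrangian method in a strongly monotone Stackelberg game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the parallel splitting method of Yan and Wen, a leader adjusts a multiplier and $m$ followers respond simultaneously. We ask how strongly monotone the followers must be, relative to the penalty, if they know the current multiplier but observe one another with delays of up to $D$ rounds. We fix $m$ and the leader's step factor, assume that the leader observes all moves at once, and take the worst case over games of all dimensions. For constant delays, the required ratio of modulus to penalty does not depend on $D$. Its exact order is $\log D$ when observations arrive in order, and $D^{1/5}$ when they may arrive in any order. For convex programs with observations in any order, its exact order is $\sqrt{\log D}$. All lower bounds come from games with linear mappings.

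**Keywords:** Stackelberg game; variational inequality; parallel splitting method; outdated information; convergence threshold

## 1 Introduction

We study the following structured variational inequality: find $x_i^*\in\mathcal X_i$ and $\lambda^*\in\mathcal R^l$ such that

$$
(x_i-x_i^*)^T\{f_i(x_i^*)-A_i^T\lambda^*\}\ge0\quad\forall x_i\in\mathcal X_i,\ i=1,\dots,m,\qquad \sum_{i=1}^mA_ix_i^*=b. \tag{1.1}
$$

Throughout, $m\ge2$, the sets $\mathcal X_i\subseteq\mathcal R^{n_i}$ are nonempty, closed and convex, each $f_i:\mathcal X_i\to\mathcal R^{n_i}$ is continuous and strongly monotone with modulus $\mu_i>0$, and (1.1) has a solution. Yan and Wen [1] read (1.1) as a game in which a leader chooses $\lambda$ and follower $i$ chooses $x_i$.

The augmented Lagrangian of (1.1), with a symmetric positive definite penalty matrix $H$, is usually split in one of two ways. The followers move in turn in the alternating direction method [2], and together in the parallel splitting method [3]. Unmodified parallel splitting can diverge [4]. The standard remedies are a correction of all variables [3, 4] or proximal terms [5, 6]. Yan and Wen instead leave the followers' responses untouched, relax only the leader's update by a factor $\alpha>0$, and rely on a condition of the form

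$$
\mu_i\ge\rho\,\delta_{\max}(A_i^THA_i),\qquad i=1,\dots,m, \tag{1.2}
$$

where $\delta_{\max}$ is the largest eigenvalue. We call $\rho$ a *margin*. For $H=\beta I$, the largest margin is inversely proportional to the penalty $\beta$.

The motivation in [1] is that a follower cannot see what the others are doing. Yet each follower in that method knows every move of the preceding round. What margin is needed if this knowledge may be up to $D$ rounds old?

One might expect $D$ to be irrelevant. If the multiplier is frozen and $\rho>m-2$, the responses form a contraction in a block maximum norm, and such contractions tolerate all bounded delays [7]. With a moving leader the answer is different. For fixed $m$ and $\alpha$, and in the worst case over all dimensions, we obtain the following thresholds as $D\to\infty$.

| Mappings $f_i$ | Delays | Threshold for $\rho$ |
|---|---|---|
| strongly monotone | constant on each link | $m-2+\alpha m/2$ |
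| strongly monotone | varying, in order | $\Theta(\log D)$ |
| strongly monotone | varying, any order | $\Theta(D^{1/5})$ |
| strongly monotone gradients | varying, any order | $\Theta(\sqrt{\log D})$ |

The first row is an elementary baseline, which also corrects the constant in [1, Theorem 4.2]. The other three rows are the main results. In the second row, for even $m$, we also locate the leading constant within a factor of two.

The closest information model that we know is that of Hale, Nedić and Egerstedt [8], who synchronize multipliers and allow outdated primal variables. They analyze gradient steps on a regularized Lagrangian. For exact convergence under bounded delays, Latafat and Patrinos [9] use primal-dual step sizes of order $D^{-2}$, and Bianchi, Ananduta and Grammatico [10] use dual steps of order $D^{-1}$. Their algorithms differ from the one studied here, and some of their models also delay the multiplier. Delay-independent parameters are known for a different scheme for consensus problems [11]. Restrictions on the growth of a delay also play a role in robust control [12]. We know of no earlier determination of the orders in the last three rows.

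Section 2 fixes notation, and Section 3 states the method. Section 4 proves the convergence results. Section 5 constructs the matching nonconvergent examples, and Section 6 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell^2$ norm of a sequence indexed by $\mathbb Z$. For $w\in\ell^2$, put $(\Delta_hw)^k=w^{k+h}-w^k$ and define the quadratic variation

$$
V(w)=\sup_{t_0<\dots<t_n}\Big(\sum_{s=1}^n|w^{t_s}-w^{t_{s-1}}|^2\Big)^{1/2}.
$$

When $w=(w_1,\dots,w_m)$ has one block per follower, we set $V(w)^2=\sum_iV(w_i)^2$ instead. In both cases $V$ is a seminorm and

$$
V(w)\le2\|w\|,\qquad \|\Delta_hw\|\le\sqrt h\,V(w). \tag{2.1}
$$

The second inequality follows by splitting the indices into residue classes modulo $h$.

**Definition 2.1** A *schedule with delay bound $D$* consists of integers $\tau_{ij}(k)\in[k-D,k-1]$, for $i\ne j$ and $k\ge0$.

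(a) It is *constant* if every $k-\tau_{ij}(k)$ is independent of $k$.

(b) It is *ordered* if every $\tau_{ij}$ is nondecreasing.

Thus, under an ordered schedule, no follower replaces an observation by an older one.

**Definition 2.2** A *game* is a problem (1.1) together with $H$. It is a *potential game* if each $f_i$ is the restriction to $\mathcal X_i$ of the gradient of a continuously differentiable function $\Phi_i$. In that case (1.1) is the optimality system of a convex program.

## 3 Parallel method

**Algorithm 3.1** (Parallel splitting with outdated observations)

S0. Choose $\alpha>0$, a schedule, $\lambda^0$, and past moves $x^{-D},\dots,x^{-1}\in\prod_i\mathcal X_i$. Set $k=0$.

S1. Each follower $i$ finds $x_i^k\in\mathcal X_i$ such that, for all $x_i'\in\mathcal X_i$,

$$
(x_i'-x_i^k)^T\Big\{f_i(x_i^k)-A_i^T\Big[\lambda^k-H\Big(A_ix_i^k+\sum_{j\ne i}A_jx_j^{\tau_{ij}(k)}-b\Big)\Big]\Big\}\ge0. \tag{3.1}
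$$

S2. The leader sets $\lambda^{k+1}=\lambda^k-\alpha H(\sum_iA_ix_i^k-b)$. Increase $k$ by one and return to S1.

For $D=1$ this is the iteration of [1], with the index of $x$ shifted by one. We say that a run *converges* if $(x^k,\lambda^k)$ tends to a solution of (1.1).

**Remark 3.1** Fix $m$ and $\alpha$. Let $\rho_{\rm arb}(D)$ be the infimum of those $\rho>0$ for which every run with delay bound $D$ converges, on every game with margin $\rho$. Define $\rho_{\rm con}(D)$ and $\rho_{\rm ord}(D)$ by admitting only constant or only ordered schedules. Define $\rho_{\rm pot}(D)$ by admitting all schedules but only potential games. A nonconvergent run with margin $\rho$ shows that the relevant threshold is at least $\rho$.

These thresholds concern the response process above. They do not cover other algorithms, such as one in which followers reconstruct the aggregate move from successive multipliers.

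**Remark 3.2** Fix a solution $(x^*,\lambda^*)$ and put

$$
B_i=H^{1/2}A_i,\quad y_i^k=B_i(x_i^k-x_i^*),\quad z^k=H^{-1/2}(\lambda^k-\lambda^*),\quad e_i^k=\sum_{j\ne i}y_j^{\tau_{ij}(k)} .
$$

For $p\in\mathcal R^l$, let $x_i(p)$ be the unique solution of the variational inequality on $\mathcal X_i$ with mapping $f_i(x)-A_i^T\lambda^*+B_i^T(B_i(x-x_i^*)-p)$. Set $R_i(p)=B_i(x_i(p)-x_i^*)$. Then $R_i(0)=0$, and the algorithm becomes

$$
y_i^k=R_i(z^k-e_i^k),\qquad z^{k+1}=z^k-\alpha\sum_iy_i^k. \tag{3.2}
$$

Adding the variational inequalities for $p$ and $p'$ gives

$$
\mu_i|x_i(p)-x_i(p')|^2+|R_i(p)-R_i(p')|^2\le\langle p-p',R_i(p)-R_i(p')\rangle. \tag{3.3}
$$

From now on,

$$
\gamma=1+\rho,\qquad \nu=\gamma-\alpha m/2 .
$$

By (1.2) and (3.3),

$$
\gamma|R_i(p)-R_i(p')|^2\le\langle p-p',R_i(p)-R_i(p')\rangle. \tag{3.4}
$$

In particular, $R_i$ is Lipschitz with constant $1/\gamma$.

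A *trajectory* is any solution $(z,y,e)$ of (3.2), with $e$ regarded as an arbitrary input. It is *free* if $e=0$.

## 4 Convergence results

In this section the game has margin $\rho$, and $\nu>0$. The letter $C$ denotes finite constants that may depend on the game, the parameters and the initial data, but not on the length of the run.

### 4.1 Basic estimates and constant delays

**Lemma 4.1** *The difference $(\tilde z,\tilde y,\tilde e)$ of two trajectories satisfies*

$$
|\tilde z^{k+1}|^2+2\alpha\big(\nu|\tilde y^k|^2+\langle\tilde e^k,\tilde y^k\rangle\big)\le|\tilde z^k|^2, \tag{4.1}
$$

$$
|\tilde z^{k+1}|^2+\alpha\nu|\tilde y^k|^2\le|\tilde z^k|^2+\frac\alpha\nu|\tilde e^k|^2. \tag{4.2}
$$

*Moreover, a run of Algorithm 3.1 converges if $\sum_k|y^k|^2<\infty$.*

*Proof* Expand $|\tilde z^k-\alpha\sum_i\tilde y_i^k|^2$. By (3.4), $\langle\tilde z^k,\tilde y_i^k\rangle\ge\gamma|\tilde y_i^k|^2+\langle\tilde e_i^k,\tilde y_i^k\rangle$. Also $|\sum_i\tilde y_i^k|^2\le m|\tilde y^k|^2$. This gives (4.1), and Young's inequality gives (4.2).

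If $y$ is square summable, so is $e$, because the delays are bounded. Comparing with the zero trajectory in (4.2) shows that $|z^k|$ has a finite limit. By (3.3),

$$
\mu_i|x_i^k-x_i^*|^2\le\langle z^k-e_i^k,y_i^k\rangle\to0.
$$

Let $\bar\lambda$ be a cluster point of $\lambda^k$. Passing to the limit in (3.1) shows that $(x^*,\bar\lambda)$ solves (1.1). Replacing $\lambda^*$ by $\bar\lambda$ changes neither $y$ nor $e$. Hence $|H^{-1/2}(\lambda^k-\bar\lambda)|$ has a limit, which must be zero. □

Summing (4.2) against the zero trajectory also gives

$$
\sum_{k=0}^n|y^k|^2\le C+\nu^{-2}\sum_{k=0}^n|e^k|^2. \tag{4.3}
$$

**Proposition 4.2** *If the schedule is constant and $\rho>m-2+\alpha m/2$, every run converges.*

*Proof* On each link, every move is read at most once. The Cauchy–Schwarz inequality gives $\sum_{k=0}^n|e^k|^2\le(m-1)^2\sum_{k=-D}^n|y^k|^2$. Since $\nu>m-1$, the claim follows from (4.3) and Lemma 4.1. □

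Under varying delays a move can be read $D$ times, so this argument would require a margin of order $\sqrt D$. The next results improve on that.

### 4.2 Ordered delays

An ordered schedule cannot increase quadratic variation, while (4.1) controls differences between time shifts. The next lemma connects these facts. It is a discrete version, with an explicit constant, of a classical Besov space embedding [13].

**Lemma 4.3** *For $w\in\ell^2$,*

$$
V(w)\le\frac8\pi\sum_{h\ge1}\frac{\sqrt h}{4h^2-1}\,\|\Delta_hw\|.
$$

*Proof* By Minkowski's inequality it suffices to treat one block. Fix $t_0<\dots<t_n$ and vectors $c_s$ with $\sum_s|c_s|^2=1$. Put $g^k=c_s$ for $t_{s-1}\le k<t_s$, and $g^k=0$ elsewhere. Along any increasing sequence of times, each piece of $g$ enters at most two nonzero increments. Thus $V(g)\le2$.

The Fourier series of $|\sin(\omega/2)|$ can be written as

$$
|1-e^{\mathrm i\omega}|=\frac4\pi\sum_{h\ge1}\frac{|1-e^{\mathrm ih\omega}|^2}{4h^2-1}.
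$$

Parseval's identity and the Cauchy–Schwarz inequality now give

$$
\sum_s\langle c_s,w^{t_s}-w^{t_{s-1}}\rangle
\le\int_{-\pi}^{\pi}|1-e^{\mathrm i\omega}|\,|\hat g|\,|\hat w|\,\frac{d\omega}{2\pi}
\le\frac4\pi\sum_{h\ge1}\frac{\|\Delta_hg\|\,\|\Delta_hw\|}{4h^2-1}.
$$

Use $\|\Delta_hg\|\le2\sqrt h$ and take the supremum over the times and the vectors $c_s$. □

**Theorem 4.4** *If the schedule is ordered and*

$$
\nu\ge(m-1)\Big(\frac{\ln D}{\pi}+3\Big),
$$

*then every run converges.*

*Proof* Fix $n$. Let $\bar e^k=e^k$ for $0\le k\le n$, and $\bar e^k=0$ otherwise. Let $(\bar z,\bar y,\bar e)$ be the trajectory on $\mathbb Z$ with $\bar z^k=0$ for $k\le0$. By (4.2),

$$
\nu\|\bar y\|\le\|\bar e\|,\qquad \sum_{k=-D}^n|y^k-\bar y^k|^2\le C. \tag{4.4}
$$

Define $g_{ij}^k=\bar y_j^{\tau_{ij}(k)}$ for $0\le k\le n$, and $g_{ij}^k=0$ otherwise. By (4.4) and the delay bound, $\|\bar e_i-\sum_{j\ne i}g_{ij}\|\le C$.

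Since $\tau_{ij}$ is nondecreasing and $\bar y^k\to0$ as $k\to\pm\infty$, we have $V(g_{ij})\le V(\bar y_j)$. For $k$ in one residue class modulo $D$, the intervals $[\tau_{ij}(k),k]$ have disjoint interiors. Hence $\|g_{ij}\|\le\|\bar y_j\|+\sqrt D\,V(\bar y_j)$. With $M=(m-1)V(\bar y)+C$, we obtain

$$
V(\bar e)\le M,\qquad \|\bar e\|\le(m-1)\|\bar y\|+\sqrt D\,M.
$$

As $\nu\ge2(m-1)$, (4.4) yields $\|\bar e\|\le2\sqrt D\,M$.

Apply (4.1) to the barred trajectory and its shift by $h$, and sum over $k$. This gives $\nu\|\Delta_h\bar y\|^2+\langle\Delta_h\bar e,\Delta_h\bar y\rangle\le0$. Therefore $w=\bar e+2\nu\bar y$ satisfies

$$
\|\Delta_hw\|\le\|\Delta_h\bar e\|\le\min\{\sqrt h,\,4\sqrt D\}\,M.
$$

Since $h/(4h^2-1)\le1/(4h)+1/(12h^3)$,

$$
\sum_{h\le16D}\frac h{4h^2-1}+\sum_{h>16D}\frac{4\sqrt{hD}}{4h^2-1}\le\Big(\frac{\ln D}4+1.05\Big)+\frac23<\frac{\ln D+7}4 .
$$

Lemma 4.3 then gives

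$$
2\nu V(\bar y)\le V(\bar e)+V(w)\le\Big(\frac2\pi\ln D+5.5\Big)\big((m-1)V(\bar y)+C\big).
$$

Here $V(\bar y)$ is finite by (2.1). The hypothesis therefore bounds it independently of $n$. The same follows for $\|\bar e\|$, so $y$ is square summable by (4.3). □

### 4.3 Delays in any order

A follower may now return repeatedly to the largest recent moves. We therefore need to bound single moves by time averages. The next lemma shows that such a bound suffices.

**Lemma 4.5** *Let $N\ge D$ be an integer. Suppose that numbers $\varphi^k\ge0$ satisfy $\sum_{k=0}^n\varphi^k\le C+\nu^{-2}\sum_{k=0}^n|e^k|^2$ for all $n$, and that*

$$
|y^t|^2\le\Gamma\Big(\frac1N\sum_{k=t-N}^t\varphi^k+\nu^{-2}\max_{t-N\le k\le t}|e^k|^2\Big),\qquad t\ge N.
$$

*If $\nu^2>8\Gamma m^3$, the run converges.*

*Proof* Let $Y_s$ and $E_s$ be the maxima of $|y^k|^2$ and $\nu^{-2}|e^k|^2$ over $sN\le k<(s+1)N$. For $s\ge1$, the definition of $e$ gives $E_s\le m^3\nu^{-2}(Y_{s-1}+Y_s)$. A window ending in block $s$ lies in blocks $s-1$ and $s$. Hence

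$$
\sum_{s=1}^nY_s\le C+4\Gamma\sum_{s=1}^nE_s\le C+8\Gamma m^3\nu^{-2}\sum_{s=1}^nY_s .
$$

Thus $\sum_sY_s<\infty$, and Lemma 4.1 applies. □

The next proof compares a trajectory with free trajectories restarted along it. Tamizholi, Chandak and Singh [14] use this device to bound the residual of a noisy Krasnoselskii–Mann iteration, with a logarithmic loss. That residual corresponds to the sum of the responses. We must control the individual responses, which may cancel in the sum.

**Lemma 4.6** *Let $\theta=\alpha m/\nu\le1$, let $N=2^J$ with $J\ge1$, and let $t\ge N$. Put*

$$
\delta=\nu^{-1}\max_{t-N\le k\le t}|e^k|,\qquad M=\delta+\Big(\frac1N\sum_{k=t-N}^{t-1}|y^k|^2\Big)^{1/2}.
$$

*Then $|y^t|\le80(1+\theta N)^{1/4}M$.*

*Proof* Write $R(z)=(R_1(z),\dots,R_m(z))$ and $\sigma(z)=m^{-1/2}|\sum_iR_i(z)|$. Then $|\sigma(z)-\sigma(z')|\le|R(z)-R(z')|$. Summing (3.4) over $i$ gives

$$
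|R(z)-R(z')|^2\le\frac{\sqrt m}{\nu}\,|z-z'|\,\big(\sigma(z)+\sigma(z')\big). \tag{4.5}
$$

The states of a free trajectory satisfy $|u^{k+1}-u^k|=\alpha\sqrt m\,\sigma(u^k)$. Applying (4.2) to such a trajectory and its shift shows that $\sigma(u^k)$ is nonincreasing.

For $1\le j\le J$, let $u_j$ be the state sequence of the free trajectory that agrees with $z$ at time $t-2^j$. By (4.2),

$$
|u_j^t-z^t|^2+\alpha\nu\sum_{k=t-2^j}^{t-1}|R(u_j^k)-y^k|^2\le\alpha\nu2^j\delta^2. \tag{4.6}
$$

In particular,

$$
\sum_{k=t-N}^{t-1}|R(u_J^k)|^2\le NM^2. \tag{4.7}
$$

Put $\sigma_j=\sigma(u_j^{t-2^{j-1}})$. Monotonicity and (4.7) give $\sigma_J\le\sqrt2M$. For $j<J$ and $t-2^j\le k<t-2^{j-1}$, monotonicity also gives

$$
\sigma_j-\sigma_{j+1}\le\sigma(u_j^k)-\sigma(u_{j+1}^k)\le|R(u_j^k)-R(u_{j+1}^k)|.
$$

By (4.6), the root mean square of the right side over these $k$ is at most $(\sqrt2+2)\delta$. Consequently $\sigma(u_j^t)\le\sigma_j\le4(J-j+1)M$.

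Now (4.5) and (4.6) yield

$$
|R(u_j^t)-R(u_{j+1}^t)|^2\le20\sqrt{\theta2^j}\,(J-j+1)M^2 .
$$

By Cauchy–Schwarz, $\sum_{s\ge0}2^{-s/4}\sqrt{s+1}\le(1-2^{-1/4})^{-3/2}$. Summing over $j$ therefore gives

$$
|R(u_1^t)-R(u_J^t)|\le71(\theta N)^{1/4}M. \tag{4.8}
$$

Lipschitz continuity and (4.6) give

$$
|y^t-R(u_1^t)|\le(1+\sqrt{2\theta})\delta\le3M. \tag{4.9}
$$

It remains to bound $R(u_J^t)$. Put $T=\sqrt{1+\theta N}$ and $n=\lceil N/(2T)\rceil$, so that $n\le N/2$ and $\theta n\le3T/2$. By (4.7), some $s\in[t-n,t-1]$ satisfies $|R(u_J^s)|^2\le2TM^2$. On $[s,t]$ we have $\sigma(u_J^k)\le\sigma_J$, so (4.5) gives

$$
|R(u_J^t)-R(u_J^s)|^2\le2\theta n\sigma_J^2\le6TM^2 .
$$

Thus $|R(u_J^t)|\le4\sqrt T\,M$. Adding (4.8) and (4.9) proves the lemma. □

**Theorem 4.7** *If $\nu\ge\alpha m$ and*

$$
\nu>320\,m^{3/2}\Big(1+\frac{2\alpha mD}{\nu}\Big)^{1/4},
$$

*then every run with delay bound $D$ converges. For fixed $m$ and $\alpha$, a margin of order $D^{1/5}$ meets these conditions.*

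*Proof* Let $N$ be the power of two in $(D,2D]$. By (4.3) and Lemma 4.6, Lemma 4.5 applies with $\varphi^k=|y^k|^2$ and $\Gamma=2\cdot80^2\sqrt{1+\theta N}$. □

For potential games we combine the treatment of gradients at shifted points in [15] with the averaging argument of Shamir and Zhang [16].

**Theorem 4.8** *Suppose that the game is a potential game, $\nu\ge2\alpha m$, and*

$$
\nu\ge6m^{3/2}\sqrt{1+\ln D}.
$$

*Then every run with delay bound $D$ converges.*

*Proof* The convex function

$$
d_i(p)=\max_{x\in\mathcal X_i}\Big\{\langle B_i^Tp+A_i^T\lambda^*,x-x_i^*\rangle-\tfrac12|B_i(x-x_i^*)|^2-\Phi_i(x)+\Phi_i(x_i^*)\Big\}
$$

has gradient $R_i$ and minimum $d_i(0)=0$. Put $d=\sum_id_i$. Since $R_i$ is $1/\gamma$-Lipschitz, $|R(z)|^2\le2d(z)/\gamma$.

Use the descent inequality and convexity of $d_i$, both at $z^k-e_i^k$. For every $u$,

$$
\begin{aligned}
d(z^{k+1})-d(u)&\le\Big\langle\sum_iy_i^k,\,z^{k+1}-u\Big\rangle+\frac{m|z^{k+1}-z^k|^2+|e^k|^2}{\gamma}\\
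&\le\frac{|z^k-u|^2-|z^{k+1}-u|^2}{2\alpha}+\frac{|e^k|^2}{\gamma},
\end{aligned} \tag{4.10}
$$

where the last step uses $\gamma\ge2\alpha m$. Taking $u=0$ shows that $\varphi^k=d(z^k)/\gamma$ satisfies the first hypothesis of Lemma 4.5.

Fix $t\ge D$. Put $E=\max_{t-D\le k\le t}|e^k|^2$ and $a_n=n^{-1}\sum_{k=t-n+1}^td(z^k)$. For $n<D$, sum (4.10) over $t-n\le k<t$ with $u=z^{t-n}$. This gives $a_n\le d(z^{t-n})+E/\gamma$, and hence $a_n\le a_{n+1}+E/(\gamma(n+1))$. Therefore $d(z^t)\le a_D+(E/\gamma)\ln D$, and

$$
|y^t|^2\le2|R(z^t)|^2+\frac{2E}{\gamma^2}\le\frac{4a_D}{\gamma}+(4\ln D+2)\frac E{\gamma^2}.
$$

Lemma 4.5 applies with $N=D$ and $\Gamma=4(1+\ln D)$. □

## 5 Nonconvergent examples

The examples in this section are exact constructions and use no numerical computation.

**Example 5.1** A scalar game with delay one.

Take $\mathcal X_i=\mathcal R$, $A_i=H=1$, $b=0$ and $f_i(x)=\rho x$, with $\rho=m-2+\alpha m/2$. Substitution shows that

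$$
x_i^k=(-1)^k,\qquad \lambda^k=(-1)^k\alpha m/2
$$

is a run with $\tau_{ij}(k)=k-1$. Hence Proposition 4.2 is sharp.

For $m=3$ and $\alpha=1$, this game satisfies the hypotheses of [1, Theorem 4.2], so that theorem fails as stated. The first inequality in (4.7) of [1] omits a factor $m$.

The remaining examples share one mechanism. Each follower has private constraints, whose multipliers store information about what it has observed. This information is later released as a large move, which the other followers then observe for many rounds. Put $r=\lfloor m/2\rfloor$ and $m'=2r-1$.

**Lemma 5.1** *Let $U,W$ be Euclidean spaces and $\gamma>1$. Let $G$ be a linear map on $U\times W$ with $|Gx|^2\le\langle x,Gx\rangle$ for all $x$. Suppose that $(v^k,w^k)\in\operatorname{ran}G$ for $k\ge-D$ and that, for $k\ge0$,*

$$
(v^k,w^k)=G(p^k,\xi^k),\qquad \xi^{k+1}=\xi^k-\frac\alpha\gamma w^k, \tag{5.1}
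$$

$$
\gamma p^k=r\,v^{\tau(k)}-(r-1)\,v^{\tau'(k)}, \tag{5.2}
$$

*where $\tau(k),\tau'(k)\in[k-D,k-1]$. Then some linear game with margin $\gamma-1$ has a run with $x_1^k=(v^k,w^k)/\gamma$, in which each $\tau_{ij}$ is $\tau$ or $\tau'$. If $G$ is symmetric, the game is a potential game.*

*Proof* A monotone linear map satisfies $\ker G=(\operatorname{ran}G)^\perp$. Its restriction $G_0$ to $\operatorname{ran}G$ is therefore invertible.

Take $\mathcal R^l=U\times W^{2r}$, $H=I$ and $b=0$. For $i\le2r$, let $\mathcal X_i=\operatorname{ran}G$ and $f_i=\gamma G_0^{-1}-I$, and let $A_i$ embed $U\times W$ using the $i$th copy of $W$. If $m$ is odd, put $\mathcal X_m=\{0\}$, $A_m=0$ and $f_m(x)=x$. The origin is a solution, and the game has margin $\gamma-1$. For symmetric $G$, each $f_i$ is the gradient of a quadratic function.

For $i\le2r$, (3.1) reads

$$
x_i^k=\gamma^{-1}GA_i^T\Big(\lambda^k-\sum_{j\ne i}A_jx_j^{\tau_{ij}(k)}\Big).
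$$

Give $r$ of these followers the sign $\varepsilon_i=1$ and the other $r$ the sign $\varepsilon_i=-1$. Use $\tau$ on links between opposite signs and $\tau'$ on all other links. By (5.1) and (5.2),

$$
x_i^k=\varepsilon_i(v^k,w^k)/\gamma,\qquad \lambda^k=(0,\varepsilon_1\xi^k,\dots,\varepsilon_{2r}\xi^k)
$$

satisfy both steps of the algorithm. □

The next lemma turns a bounded polynomial with a large sum of absolute coefficients into a periodic run.

**Lemma 5.2** *Let $P(\zeta)=\sum_{j=1}^Nc_j\zeta^j$ have real coefficients, with $|P|\le1$ on the unit circle. Let $K>8N$ be an integer, and suppose that*

$$
\max\{m',\alpha\}<\gamma\le\frac{m'}2\Big(1-\frac{8N}K\Big)\sum_j|c_j| .
$$

*Put $q=\alpha/(2\gamma)$. Suppose that a positive integer $L$ and signs $p^k\in\{-1,1\}$, $k\in\mathbb Z$, satisfy $p^0=1$, $p^{k+L}=-p^k$, and*

$$
c_jp^{-t}=|c_j|\quad\text{whenever }|t-jK/q|<K/(2q). \tag{5.3}
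$$

*Then some linear game with margin $\gamma-1$ has a nonconstant periodic run with delay bound $3L$. If $p^k=1$ for $-L<k\le0$, the schedule is ordered.*

*Proof* Let $Y_j$ be a sum of $j$ independent geometric random variables on $\{1,2,\dots\}$ with parameter $q$. Its mean is $j/q$, and its variance is at most $j/q^2$. Put $n=NK$ and $s_j^k=\mathbb E\,p^{k-Y_j}$ for $1\le j\le n$. Then $s^{k+L}=-s^k$ and

$$
s^{k+1}=(1-q)s^k+q\,(p^k,s_1^k,\dots,s_{n-1}^k). \tag{5.4}
$$

By Chebyshev's inequality, $Y_{jK}$ misses the interval in (5.3) with probability at most $4N/K$. Thus

$$
\Lambda:=\sum_jc_js_{jK}^0\ge\Big(1-\frac{8N}K\Big)\sum_j|c_j|\ge\frac{2\gamma}{m'} .
$$

Choose $\eta\in(0,1)$ such that $(1+\eta\Lambda)/2=\gamma/m'$.

We construct $G$ by the usual argument for the bounded real lemma. The Fejér–Riesz theorem gives a real polynomial $\tilde P$ of degree at most $n$ with $|\eta P(\zeta^K)|^2+|\tilde P(\zeta)|^2=1$ on the unit circle. Regard these two polynomials as causal convolution filters. By Parseval's identity, their combined output has the same sum of squares as any finitely supported input.

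Suppose that the last $n$ inputs were $s=(s_1,\dots,s_n)$, with the most recent first. Let $Q(s)$ be the sum of squares of all present and future outputs when all present and future inputs vanish. This is a positive semidefinite quadratic form. Define

$$
o=\eta\sum_jc_js_{jK},\qquad s'=(p,s_1,\dots,s_{n-1}).
$$

Subtracting the Parseval identities for present inputs $p$ and $0$, and dropping the present output of $\tilde P$, gives

$$
o^2+Q(s')\le p^2+Q(s).
$$

Let $U=\mathcal R$ and $W=\mathcal R^n/\{Q=0\}$, with norm $Q^{1/2}$. The last inequality shows that $(p,s)\mapsto(o,s')$ induces a nonexpansive linear map $(p,\xi)\mapsto(o,\xi')$ on $U\times W$. Put

$$
G(p,\xi)=\tfrac12(p+o,\ \xi-\xi').
$$

As the average of the identity and a nonexpansive map, $G$ satisfies $|Gx|^2\le\langle x,Gx\rangle$.

Let $\xi^k$ be the class of $s^k$, and put $(v^k,w^k)=G(p^k,\xi^k)$. Equation (5.4) gives (5.1). Moreover, $v^{k+L}=-v^k$ and $v^0=\gamma/m'$.

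The interval $[k-2L,k-1]$ contains exactly two multiples of $L$. Let $\tau(k)$ be the one with $v^{\tau(k)}=p^kv^0$, and put $\tau'(k)=\tau(k)-L$. Then (5.2) holds, so Lemma 5.1 applies. Under the last hypothesis of the lemma, $\tau(k)=(\lceil k/L\rceil-2)L$, which is nondecreasing. □

**Example 5.2** Ordered delays.

Use the following variant of Fejér's polynomials (see [17]):

$$
P(\zeta)=\frac1\pi\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\frac{\zeta^{n-j}-\zeta^{n+j}}j,\qquad N=2n.
$$

The sum $\sum_{j<n}(1-j/n)\sin(j\omega)/j$ is a Fejér mean of $(\pi-\omega)/2$ on $(0,2\pi)$, so its modulus is at most $\pi/2$. Hence $|P|\le1$ on the unit circle. Also $\sum_j|c_j|\ge(2/\pi)(\ln n-1)$.

Fix $\epsilon\in(0,1)$. For large $D$, take

$$
\gamma=(1-\epsilon)\frac{m'\ln D}{2\pi},\qquad n=\Big\lfloor\frac{\sqrt D}{(\ln D)^2}\Big\rfloor,\qquad K=N\lceil\ln D\rceil,\qquad L=\lceil nK/q\rceil.
$$

The bounds on $\gamma$ in Lemma 5.2 hold, and $L=O(D/(\ln D)^2)$, so $3L\le D$. The coefficients $c_j$ are positive for $j<n$, negative for $n<j<2n$, and zero otherwise. Thus $p^k=(-1)^{\lceil k/L\rceil}$ satisfies (5.3). We obtain a nonconvergent run with an ordered schedule and margin $\gamma-1$.

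**Example 5.3** Delays in any order.

For $N$ a power of two, the Rudin–Shapiro theorem [18] provides signs $\varepsilon_j$ such that $|\sum_{j=1}^N\varepsilon_j\zeta^j|\le\sqrt{2N}$ on the unit circle. For large $N$, take

$$
c_j=\frac{\varepsilon_j}{\sqrt{2N}},\qquad K=16N,\qquad \gamma=m'\sqrt{N/32},\qquad L=\lceil(N+1)K/q\rceil.
$$

The intervals in (5.3) are disjoint and lie in $(0,L)$. Choose $p^{-t}$ for $0\le t<L$ to satisfy (5.3) and $p^0=1$, and extend it by $p^{k+L}=-p^k$. Lemma 5.2 applies with $L=\Theta(N^{5/2})$. The largest $N$ with $3L\le D$ gives a nonconvergent run with margin of order $D^{1/5}$.

**Example 5.4** A convex quadratic program with delays in any order.

Let $J\ge4096$ be a power of two, $K=1000$ and $\gamma=m'\sqrt J/12$. Take $J$ so large that $\alpha/(3\gamma)\le1/K$. Let $h_1,\dots,h_J$ be the standard basis of $U=\mathcal R^J$, and let $h_{J+1},\dots,h_{2J}$ be the columns of a normalized Hadamard matrix. Each vector of either basis has coordinates $\pm J^{-1/2}$ in the other.

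Let $\mathbf e_j$ be the standard basis of $W=\mathcal R^{2J}$, and put

$$
t_j=K^{(j-2J)/2},\qquad g_j=(h_j,-t_j\mathbf e_j),\qquad G=\frac13\sum_{j=1}^{2J}g_jg_j^T .
$$

The Gram matrix of the $g_j$ has norm at most $3$, so $0\preceq G\preceq I$. With $s_j=t_j\xi_j$ and $a_j=\alpha t_j^2/(3\gamma)\le1/K$, (5.1) gives

$$
s_j^{k+1}=s_j^k+a_j\big(\langle h_j,p^k\rangle-s_j^k\big),\qquad \frac{m'v^k}{\gamma}=\frac{8p^k-4\sum_js_j^kh_j}{\sqrt J}. \tag{5.5}
$$

For $c\in\{\pm h_j\}$, call round $k$ a *record of $c$* if $|m'v^k/\gamma-c|\le1/2$. To *play $c$* means to take for $\tau(k)$ and $\tau'(k)$ the latest records of $c$ and $-c$. By (5.2), this gives $|p^k-c|\le1/2$.

Start with $s^0=0$, and place one record of each of the $4J$ vectors in rounds $-4J,\dots,-1$. This is possible because $\operatorname{ran}G$ projects onto $U$. In every round we play some $c$. Hence $|p^k|\le3/2$, $|s_j^k|\le3/2$ and $|s_j^{k+1}-s_j^k|\le3a_j$.

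We claim that a new record of any $c$ can be produced within $10/a_1$ rounds. Using the other basis, write $c=-4J^{-1/2}\sum_j\bar s_jh_j$ with $\bar s_j\in\{0,\pm1/4\}$. For $j=1,\dots,2J$ in turn, play $h_j$ or $-h_j$ so as to move $s_j$ toward $\bar s_j$, until it reaches or crosses that value.

During stage $j$, the coordinate $s_j$ moves in the required direction by at least $a_j/4$ per round. The stage therefore takes at most $8/a_j$ rounds and overshoots by at most $3/K$. The later stages change $s_j$ by at most

$$
3a_j\sum_{i>j}\frac8{a_i}\le\frac{24}{K-1}.
$$

After the last stage, every $|s_j-\bar s_j|$ is at most $27/(K-1)$. In the next round, whichever vector is played, (5.5) gives

$$
\Big|\frac{m'v^k}\gamma-c\Big|\le\frac{12}{\sqrt J}+\frac{216}{K-1}<\frac12 .
$$

The number of rounds used is at most $1+\sum_j8/a_j\le10/a_1$, which proves the claim.

Renew the $4J$ records cyclically forever. No record in use is more than $50J/a_1=\exp(O(J))$ rounds old. The sequence $v^k$ does not converge, since records of both $h_1$ and $-h_1$ recur. For large $D$ we may take $J$ of order $\ln D$. Lemma 5.1 then gives a nonconvergent run of a potential game with margin of order $\sqrt{\ln D}$.

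**Theorem 5.3** *Fix $m\ge2$ and $\alpha>0$. Then $\rho_{\rm con}(D)=m-2+\alpha m/2$ for every $D$. As $D\to\infty$,*

$$
\frac{2\lfloor m/2\rfloor-1}{2\pi}\le\liminf\frac{\rho_{\rm ord}(D)}{\ln D}\le\limsup\frac{\rho_{\rm ord}(D)}{\ln D}\le\frac{m-1}\pi,
$$

$$
\rho_{\rm arb}(D)=\Theta(D^{1/5}),\qquad \rho_{\rm pot}(D)=\Theta(\sqrt{\ln D}).
$$

*Proof* The upper bounds are Proposition 4.2 and Theorems 4.4, 4.7 and 4.8. The corresponding lower bounds are Examples 5.1–5.4. □

## 6 Conclusion

For fixed $m$ and $\alpha$, we have determined the order of the margin that Algorithm 3.1 needs when followers know the current multiplier but have outdated information about one another. No single margin works for all delay bounds and dimensions, even for convex quadratic programs. The order of arrival has a large effect: if followers discard any observation older than the one they hold, the worst-case admissible penalty rises from order $D^{-1/5}$ to order $1/\log D$.

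Two questions remain open. First, for potential games with ordered schedules, our results place the threshold only between a constant and $O(\sqrt{\log D})$. Second, the dimensions of Examples 5.2–5.4 grow with $D$, and we have not determined the thresholds for varying delays when the number of constraints is fixed.
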